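\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\DeclareMathOperator{\sign}{sign}

\title{Minimal $\mathcal L^p$-Densities with Prescribed Marginals:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $1<p<\infty$, Guasoni, Mayerhofer and Zhao identified the smallest $\mathcal L^p$-norm of a real function on the unit hypercube with given marginals, through the unique solution of a system of nonlinear integral equations. We give a one-page proof of their theorem, including existence, uniqueness and the case of equality. Beyond basic integration theory, it uses only the completeness of Lebesgue spaces and the inequalities of H\"older and Young.
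\end{abstract}

\section{Introduction}

This paper gives an elementary proof of the main theorem of Guasoni, Mayerhofer and Zhao \cite[Theorem 2.5]{GMZ}, a result motivated by the selection of options portfolios \cite{GM}. For $1<p<\infty$, the theorem states that a real function $g\in\mathcal L^p([0,1]^n)$ obeys the sharp bound
\begin{equation}\label{eq:intro}
\int |g(\xi)|^p\,d\xi\ \geq\ \int\Big|\frac1n\sum_{i=1}^n\Phi_i(\xi_i)\Big|^{\frac{p}{p-1}}d\xi,
\end{equation}
where $(\Phi_1,\dots,\Phi_n)$ is the unique solution of a system of integral equations whose data are the one-dimensional marginals of $g$.

The proof in \cite{GMZ} minimises the norm among functions with the given marginals. It shows that this set is closed, cites the existence of minimal elements in reflexive, strictly convex spaces, and cites a characterisation of minimality by orthogonality. It then computes the annihilator of the functions with zero marginals, in order to conclude that a signed power of the minimiser is \emph{additive}, that is, a sum of functions of one variable. The only other proof known to us, Mayerhofer's extension to weighted spaces \cite{M}, takes the same steps.

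Here, instead, one functional is minimised over the additive functions. Additivity then needs no proof, and the constraint set, the orthogonality criterion and the annihilator all drop out. The first-order condition is the system of integral equations. Testing it with the difference of two solutions gives uniqueness, and testing it with the solution itself gives \eqref{eq:intro} and the case of equality. The existence of the minimiser is proved rather than cited: one inequality between real numbers shows that minimising sequences are Cauchy, for all exponents at once. Thus reflexivity, weak compactness, the Hahn--Banach theorem and the description of the dual of $\mathcal L^p$ are not needed.

The ingredients are classical, and the contribution lies in combining them into a short, complete argument. Passing to the dual is standard in marginal problems; see Cattiaux and Gamboa \cite{CG} and L\'eonard \cite{L}. Closest in outline is the work of Di Marino and Gerolin \cite{DG} on a different problem, regularised optimal transport, where a dual optimiser is obtained from a priori bounds, the Banach--Alaoglu theorem and weak lower semicontinuity. Our existence step follows instead the pattern of the Hilbert space projection theorem and of McShane's proof of $\mathcal L^p$-duality \cite{McS}. The scalar inequality is a pointwise form of Clarkson's uniform convexity \cite{C}, in the spirit of the short proofs in \cite{McS,H}. The recovery of the summands of an additive function by averaging appears in \cite[Lemma 2.3]{GMZ} and \cite[Lemma 2.4]{M}.

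Section \ref{sec:bounds} fixes the notation and motivates the functional, and Section \ref{sec:main} proves the theorem. Section \ref{sec:l2} recovers the explicit bound for $p=2$. Section \ref{sec:reg} adds that uniqueness persists among all measurable solutions. Section \ref{sec:prob} carries the proof over to probability densities that dominate a positive multiple of the product of their marginals.

\section{$\mathcal L^p$-bounds}\label{sec:bounds}

Fix $n\geq2$ and $1<p<\infty$, and put $q=p/(p-1)$. Functions are real-valued and are identified if they agree almost everywhere. In this section, integrals extend over unit cubes. As in \cite{GMZ}, $\xi_i^c$ is the vector $\xi$ without its $i$-th coordinate, and $f_i(\xi_i):=\int f(\xi)\,d\xi_i^c$ is the $i$-th marginal of $f\in\mathcal L^1([0,1]^n)$. For a tuple $\Phi=(\Phi_1,\dots,\Phi_n)$ of functions on $[0,1]$, write
\[
\overline\Phi(\xi):=\frac1n\sum_{i=1}^n\Phi_i(\xi_i),
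\qquad\text{and let}\qquad
\mathcal A:=\big\{\overline\Phi \,\big|\, \Phi\in\mathcal L^q([0,1])^n\big\}\subset\mathcal L^q([0,1]^n)
\]
be the linear space of additive functions. The derivative of $|t|^q/q$ is the strictly increasing function
\[
\psi(t):=\sign(t)\,|t|^{q-1}=\sign(t)\,|t|^{\frac1{p-1}},
\]
which satisfies $|\psi(t)|^p=t\psi(t)=|t|^q$. Young's inequality states that, for $a,b\in\mathbb R$,
\begin{equation}\label{eq:young}
\frac{|a|^p}{p}+\frac{|b|^q}{q}-ab\geq0,\qquad\text{with equality if and only if } a=\psi(b).
\end{equation}

\subsection{Heuristic Derivation}

Given $g\in\mathcal L^p([0,1]^n)$, define
\[
J(u):=\int\big(|u|^q-q\,gu\big)\,d\xi,\qquad u\in\mathcal A.
\]
By \eqref{eq:young}, each $u\in\mathcal A$ yields a lower bound $\int|g|^p\,d\xi\geq-\frac pq J(u)$. Since $u$ is additive, this bound depends on $g$ only through its marginals. The best such bound should come from a minimiser $u=\overline\Phi$ of $J$, and varying one $\Phi_i$ at a time suggests the equations
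\begin{equation}\label{eq:system}
\int\psi\big(\overline\Phi(\xi)\big)\,d\xi_i^c=g_i(\xi_i),\qquad 1\leq i\leq n.
\end{equation}
Together with the normalisation
\begin{equation}\label{eq:norm}
\int\Phi_i(\xi_i)\,d\xi_i=0,\qquad 2\leq i\leq n,
\end{equation}
they form the system of \cite{GMZ}.

\subsection{Main result}\label{sec:main}

The following inequality takes the place of the parallelogram law.

\begin{lemma}\label{lem}
Let $D(a,b):=|a|^q+|b|^q-2\left|\frac{a+b}2\right|^q$. For each $\varepsilon>0$ there is $C_\varepsilon>0$ such that
\[
|a-b|^q\leq\varepsilon|b|^q+C_\varepsilon D(a,b)\qquad\text{for all }a,b\in\mathbb R.
\]
\end{lemma}

\begin{proof}
The case $a=b$ is trivial. Otherwise, divide $a$ and $b$ by $a-b$ to reduce the claim to $1\leq\varepsilon|b|^q+C_\varepsilon D(b+1,b)$. The continuous function $D(b+1,b)$ is positive, by strict convexity of $|t|^q$. It suffices to take for $1/C_\varepsilon$ its minimum on the compact interval $\{\varepsilon|b|^q\leq1\}$.
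\end{proof}

\begin{theorem}[Guasoni, Mayerhofer and Zhao]\label{th:main}
Let $1<p<\infty$ and $g\in\mathcal L^p([0,1]^n)$. The system \eqref{eq:system}--\eqref{eq:norm} has exactly one solution $\Phi\in\mathcal L^q([0,1])^n$, and
\begin{equation}\label{eq:bound}
\int|g(\xi)|^p\,d\xi\geq\int|\overline\Phi(\xi)|^{q}\,d\xi.
\end{equation}
Equality holds if and only if $g=\psi(\overline\Phi)$.
\end{theorem}

\begin{proof}
\emph{Reformulation.} Each $u\in\mathcal A$ equals $\overline\Phi$ for some $\Phi$ satisfying \eqref{eq:norm}: move the means of $\Phi_2,\dots,\Phi_n$ into $\Phi_1$. Integrating $u=\overline\Phi$ then gives
\begin{equation}\label{eq:recover}
\Phi_1=nu_1,\qquad \Phi_i=n\Big(u_i-\int u\,d\xi\Big),\quad 2\leq i\leq n.
\end{equation}
Hence $u$ determines $\Phi$ linearly, and $\|\Phi_i\|_q\leq2n\|u\|_q$ by H\"older's inequality. So $\mathcal A$ is complete, because $\mathcal L^q([0,1])$ is.

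Equations \eqref{eq:system} say that $f:=\psi(u)-g\in\mathcal L^p$ has zero marginals. By Fubini's theorem, $\int f(\xi)\varphi(\xi_i)\,d\xi=\int f_i\varphi\,d\xi_i$ for all $\varphi\in\mathcal L^q([0,1])$, including $\varphi=\sign(f_i)$. Thus \eqref{eq:system} is equivalent to
\begin{equation}\label{eq:weak}
\int\big(\psi(u)-g\big)\,v\,d\xi=0\qquad\text{for all }v\in\mathcal A.
\end{equation}

\emph{Existence.} By H\"older's inequality, $J$ is continuous and $J(u)\geq\|u\|_q^q-q\|g\|_p\|u\|_q$. Hence $m:=\inf_{\mathcal A}J$ is finite, and a sequence $u^{(k)}\in\mathcal A$ with $J(u^{(k)})\to m$ is bounded, say $\|u^{(k)}\|_q^q\leq K$. For $u,v\in\mathcal A$ the linear terms cancel in
\[
\int D(u,v)\,d\xi=J(u)+J(v)-2J\Big(\frac{u+v}2\Big)\leq J(u)+J(v)-2m,
\]
so Lemma \ref{lem} gives
\[
\|u^{(k)}-u^{(l)}\|_q^q\leq\varepsilon K+C_\varepsilon\big(J(u^{(k)})+J(u^{(l)})-2m\big).
\]
Letting $k,l\to\infty$ and then $\varepsilon\to0$ shows that the sequence is Cauchy. Its limit $u\in\mathcal A$ minimises $J$. For $v\in\mathcal A$, the derivative of $J(u+tv)$ at $t=0$ therefore vanishes, which is \eqref{eq:weak}. Differentiation under the integral is permitted because $|\psi(u+tv)v|\leq(|u|+|v|)^q$ for $|t|\leq1$.

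\emph{Uniqueness.} If $\tilde u\in\mathcal A$ also satisfies \eqref{eq:weak}, subtract the two equations and take $v=u-\tilde u$:
\[
\int\big(\psi(u)-\psi(\tilde u)\big)(u-\tilde u)\,d\xi=0.
\]
As $\psi$ is strictly increasing, $u=\tilde u$. By \eqref{eq:recover}, $\Phi$ is unique.

\emph{The bound.} Taking $v=u$ in \eqref{eq:weak} gives $\int gu\,d\xi=\int|u|^q\,d\xi$, whence
\[
\int|g|^p\,d\xi-\int|u|^q\,d\xi=p\int\Big(\frac{|g|^p}p+\frac{|u|^q}q-gu\Big)\,d\xi.
\]
By \eqref{eq:young}, the right side is nonnegative, and it vanishes if and only if $g=\psi(u)$.
\end{proof}

The solution $\Phi$ depends only on the marginals of $g$, and $\psi(\overline\Phi)\in\mathcal L^p$ has the same marginals, by \eqref{eq:system}. So the bound is always attained, and $\psi(\overline\Phi)$ is the unique function of least $\mathcal L^p$-norm with these marginals.

\subsection{The $\mathcal L^2$-case}\label{sec:l2}

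If $p=2$, then $\psi$ is the identity, and \eqref{eq:system} says that $u_i=g_i$. With $c:=\int g\,d\xi$, formula \eqref{eq:recover} becomes $\overline\Phi=c+\sum_{i=1}^n(g_i-c)$. These $n+1$ terms are orthogonal, so \eqref{eq:bound} is the bound of \cite[Theorem 2.7]{GMZ},
\[
\int g^2\,d\xi\geq\sum_{i=1}^n\int g_i^2\,d\xi_i-(n-1)c^2,
\]
with equality if and only if $g=\overline\Phi$.

\subsection{Regularity of Integral Equations}\label{sec:reg}

The uniqueness argument in \cite{GMZ}, like the one above, concerns solutions in $\mathcal L^q$, but the statement there names no class of solutions. The next observation shows that Theorem \ref{th:main} also holds on the widest reading, with uniqueness among all measurable tuples for which the equations make sense as Lebesgue integrals.

\begin{proposition}
Let $1<p<\infty$ and $g\in\mathcal L^p([0,1]^n)$. Suppose that $\Phi_1,\dots,\Phi_n:[0,1]\to\mathbb R$ are measurable and that, for each $i$ and almost every $\xi_i$, equation \eqref{eq:system} holds with an absolutely convergent integral. Then $\Phi_i\in\mathcal L^q([0,1])$ for all $i$.
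\end{proposition}

\begin{proof}
Fix $i$ and put $S(\xi_i^c):=\frac1n\sum_{j\neq i}\Phi_j(\xi_j)$. By assumption, $|t+S|^{q-1}$ is integrable for some $t\in\mathbb R$, and hence so is $(1+|S|)^{q-1}$. Thus $F(t):=\int\psi(t+S)\,d\xi_i^c$ is defined for all $t$, and by dominated convergence
\[
\frac{F(t)}{\psi(t)}=\int\psi\Big(1+\frac St\Big)\,d\xi_i^c\longrightarrow1\qquad\text{as }|t|\to\infty.
\]
Choose $T>0$ such that $|\psi(t)|\leq2|F(t)|$ for $|t|\geq T$. Equation \eqref{eq:system} reads $F(\Phi_i/n)=g_i$, so $|\Phi_i/n|^q\leq T^q+2^p|g_i|^p$. The right side is integrable, as $\|g_i\|_p\leq\|g\|_p$.
\end{proof}

\section{Probabilistic Implications}\label{sec:prob}

In the portfolio problem of \cite{GM}, Lebesgue measure gives way to the joint probability density $w$ of $n$ asset prices, with marginal densities $w_i$. For $g\in\mathcal L^p(w)$, the unknowns are $\Phi_i\in\mathcal L^q(w_i)$, and the system on $\mathbb R^n$ reads
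\[
\int\big(\psi(\overline\Phi)-g\big)\,w\,d\xi_i^c=0,\quad 1\leq i\leq n,
\qquad\qquad
\int\Phi_i\,w_i\,d\xi_i=0,\quad 2\leq i\leq n.
\]
The proof of Theorem \ref{th:main} uses the independence of the coordinates only to obtain the estimate $\|\Phi_i\|_q\leq2n\|\overline\Phi\|_q$, which makes $\mathcal A$ complete and lets $\overline\Phi$ determine $\Phi$. Suppose that $w\geq\delta\,w_1\otimes\dots\otimes w_n$ for some $\delta>0$. Then \eqref{eq:recover}, with averages taken under the product density, gives for normalised $\Phi$
\[
\|\Phi_i\|_{\mathcal L^q(w_i)}\leq2n\|\overline\Phi\|_{\mathcal L^q(w_1\otimes\dots\otimes w_n)}\leq2n\,\delta^{-1/q}\|\overline\Phi\|_{\mathcal L^q(w)}.
\]
Under this assumption, Theorem \ref{th:main} and the remainder of its proof therefore hold with $w\,d\xi$ in place of $d\xi$. For $n=2$, the assumption is that of \cite[Lemma 2.7]{M}. It cannot simply be dropped, as uniqueness can fail for general densities \cite[Example 3.2]{M}.

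\begin{thebibliography}{9}

\bibitem{CG} P.~Cattiaux and F.~Gamboa. Large deviations and variational theorems for marginal problems. \emph{Bernoulli}, 5(1):81--108, 1999.

\bibitem{C} J.~A. Clarkson. Uniformly convex spaces. \emph{Trans. Amer. Math. Soc.}, 40(3):396--414, 1936.

\bibitem{DG} S.~Di Marino and A.~Gerolin. Optimal transport losses and Sinkhorn algorithm with general convex regularization. arXiv:2007.00976, 2020.

\bibitem{GM} P.~Guasoni and E.~Mayerhofer. Technical note -- Options portfolio selection. \emph{Operations Research}, 68(3):733--740, 2020.

\bibitem{GMZ} P.~Guasoni, E.~Mayerhofer and M.~Zhao. Minimal $\mathcal L^p$-densities with prescribed marginals. \emph{Bernoulli}, 27(1):576--585, 2021. Statements are numbered as in arXiv:2004.05028.

\bibitem{H} H.~Hanche-Olsen. On the uniform convexity of $L^p$. \emph{Proc. Amer. Math. Soc.}, 134(8):2359--2362, 2006.

\bibitem{L} C.~L\'eonard. Minimizers of energy functionals. \emph{Acta Math. Hungar.}, 93(4):281--325, 2001.

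\bibitem{M} E.~Mayerhofer. The Smirnov property for weighted Lebesgue spaces. arXiv:2101.02470, version of January 2021.

\bibitem{McS} E.~J. McShane. Linear functionals on certain Banach spaces. \emph{Proc. Amer. Math. Soc.}, 1(3):402--408, 1950.

\end{thebibliography}

\end{document}
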